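# Mistake Bounds are All You Need

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizable and agnostic learnability coincide in most models of learning, but the standard reductions behind this equivalence take exponential time. In online learning, they run one copy of the realizable learner for every set of rounds on which it might err.

We give a polynomial-time reduction for learners that may use polynomial advice, fixed before any data arrives. For every class $C$, efficient agnostic online learning of $C$ is equivalent to efficient realizable online learning of majority votes over $C$. The resulting learner makes $(1+\varepsilon)OPT+\mathrm{poly}(n,1/\varepsilon)$ expected mistakes on every sequence. In particular, realizable and agnostic online learning are computationally equivalent for circuits, formulas, and automata. The reduction turns optimal mistake bounds into nearly optimal regret, and it extends to exponentially many labels, bandit feedback, and multicalibration. We also prove that the advice is necessary: every black-box reduction without it takes exponential time.

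## 1 Introduction

The noise tolerance of online learning is one of the most widely used facts in learning theory. Suppose a class $C$ can be learned with at most $M$ mistakes whenever the labels come from a concept in $C$. Then it can also be learned under arbitrary labels, with regret $O(\sqrt{MT\log T})$ after $T$ rounds [LW94, BPS09]. The proof runs one copy of the realizable learner for each set of at most $M$ rounds on which it might err, and combines the copies by Weighted Majority.

Hopkins, Kane, Lovett, and Mahajan (HKLM) [HKLM24] showed that a similar enumeration explains the equivalence of realizable and agnostic learning in many other models. These reductions take exponential time, and HKLM asked when efficient ones exist. There is a real obstacle. Parities have an efficient mistake-bounded learner [HSW92], while an efficient agnostic learner would solve learning parity with noise. If that problem is hard, an efficient reduction must ask the realizable learner for more than $C$ itself. How much more? *Is noise a separate source of computational hardness, or is agnostic learning just realizable learning of a slightly larger class?*

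We show that in online learning it is the latter, and we identify the class. For $C\subseteq\{\pm1\}^X$ and odd $k$, let $\mathrm{Maj}_k(C)$ consist of the functions

$$
(x_1,z_1,\dots,x_k,z_k)\ \longmapsto\ \operatorname{sign}\Big(\sum_{i=1}^k z_i\,c_i(x_i)\Big),\qquad c_1,\dots,c_k\in C,
$$

on $(X\times\{\pm1\})^k$. Our reduction hides the live sequence among stored ones and asks a learner for $\mathrm{Maj}_k(C)$ about all of them at once.

> **Algorithm 1: Predicting with Decoys**
>
> **Input:** Realizable learner $\mathcal A$ for $\mathrm{Maj}_k(C)$, $k-1$ stored labeled sequences (the decoys), and a live sequence.
>
> 1. Shift each sequence in time by an independent random offset. Stack the sequences as rows, with the live one in a random row $i$.
> 2. In the current column, replace the labels of rows $i,\dots,k$ by random signs $w_i,\dots,w_k$. Multiply all $k$ labels by a random sign $b$ and show the column to $\mathcal A$. If it answers $\hat b$, **predict** $w_i b\hat b$.
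> 3. When the live label arrives, multiply the $k$ true labels by $b$. Train $\mathcal A$ on this column with label $b$.

Polynomially many copies of this procedure, with suitable decoys, give an agnostic learner.

**Theorem 1.1 (Realizable $\iff$ Agnostic; Informal Theorem 4.4).** *A class $C$ is efficiently agnostically learnable online if and only if $\mathrm{Maj}_k(C)$ is efficiently realizably learnable online. The agnostic learner makes at most $(1+\varepsilon)OPT+\mathrm{poly}(n,1/\varepsilon)$ expected mistakes on every interval of every sequence.*

The reduction is also statistically nearly lossless. A mistake bound of $k\log|C|$, which is what the inefficient Halving algorithm guarantees, becomes regret $O(\sqrt{T\log|C|\log T})$. For classes that are closed under majority, no enlargement is needed.

**Corollary 1.2 (Informal Corollary 4.5).** *Efficient realizable and agnostic online learning are equivalent for circuits, for formulas, and for finite automata. Efficient agnostic online learning of conjunctions, parities, or halfspaces is equivalent to efficient realizable online learning of low-weight thresholds of the same functions.*

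Here "efficient" means polynomial time per round with polynomial advice, on both sides of each equivalence. The advice consists of the decoys and fixed coin tosses. It depends on the class and on $\mathcal A$, but not on the data. Thus the exponential search of earlier reductions is needed only once, ahead of time, and its outcome has a short description. In general this step cannot be skipped.

**Theorem 1.3 (Advice is Necessary; Informal Theorem 6.1).** *Without advice, any black-box reduction from agnostic online learning of $C$ to realizable online learning of $\mathrm{Maj}_k(C)$ takes exponential time.*

These results are equivalences, and they do not supply a new efficient learner for a particular class. Read in the contrapositive, they say that any hardness of online learning caused by noise is already present without noise, one majority gate higher.

### 1.1 Proof Overview

If $k$ independent labels each agree with a concept slightly more often than not, then their majority almost always agrees. This suggests bundling $k$ noisy rounds into one noiseless example. Rounds of a single online sequence are unsuitable for this. Later instances are unavailable when we must predict, and once they arrive they may reveal earlier labels. The best concept may also make its errors in long bursts.

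We therefore begin with a *distribution* over sequences and bundle rounds from $k$ independent draws, each with its own best concept. Independence stops one row from revealing another. The random shifts spread each row's errors evenly over the columns. With good probability the whole stack is then labeled exactly by one function in $\mathrm{Maj}_k(C)$, so $\mathcal A$ recovers most of the signs $b$. This would be impossible if the labels in a column were random. A hybrid argument turns the difference into a small edge in predicting one row.

Boosting converts this edge into low regret on the given distribution. Since the distribution was arbitrary, the minimax theorem gives one mixture of learners with low regret on every sequence. A polynomial sample from that mixture is the advice.

### 1.2 Beyond Binary Classification

HKLM propose that properties achievable for finite classes should extend to all learnable classes. Our reduction gives several computational instances of this principle.

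**Theorem 1.4 (Informal Theorem 5.1, Corollary 5.2, and Theorem 5.3).** *If Boolean circuits have an efficient mistake-bounded learner, then there are efficient online algorithms, competing with all circuits of a given size, for:*

1. *agnostic classification with exponentially many labels,*
2. *adversarial contextual bandits with polynomially many actions and arbitrary bounded rewards, and*
3. *multicalibrated forecasting.*

When sequences are drawn independently from an unknown source, a few sample sequences can replace the advice (Proposition 5.4).

## 2 Related Work

**Agnostic-to-realizable reductions.** The closest earlier result is the online reduction of Ben-David, Pál, and Shalev-Shwartz [BPS09], which uses $T^{O(M)}$ copies of the realizable learner. Hanneke, Moran, Raman, Subedi, and Tewari [HMR+23] extended it to unbounded label spaces. Attias, Hanneke, and Ramaswami [AHR26] study tradeoffs between regret and the number of oracle calls in such reductions. We know of no earlier general online reduction whose running time is polynomial in the mistake bound.

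**Efficient online learning from other primitives.** Hazan and Koren [HK16] showed that an optimization oracle does not suffice for efficient regret minimization. Such oracles do help when the instances are stochastic; see [BH26] for recent work. Online agnostic boosting [BCHM20] is efficient, but starts from a weak learner that already tolerates noise. In the PAC model, agnostic learning of $C$ is known to imply realizable learning of low-weight thresholds over $C$ [KSS94, Fel10]. The easy direction of Theorem 1.1 is the online form of that implication.

**Sources of the techniques.** Daniely [Dan16] bundled noisy constraints under a majority and masked them with random signs to prove hardness of learning halfspaces. Vadhan [Vad17] and Kothari and Livni [KL18] used Yao's hybrid argument [Yao82] to turn refutation algorithms into learners. Our random shifts adapt the entropy equalization of Haitner, Reingold, and Vadhan [HRV13]. The boosting step follows Feldman [Fel10] and Kalai and Kanade [KK09]. Oliveira and Santhanam [OS17] obtained non-uniform learners from the minimax theorem and the sparse strategies of [LY94]. Instances that reveal earlier labels, which drive our lower bound, appear in Blum's separation of PAC and online learning [Blu94].

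**Paper Organization.** Section 3 defines the model. Section 4 proves the core reduction and its converse, and Section 5 gives four modifications. Section 6 proves that advice is necessary.

## 3 Preliminaries

Let $X=\{0,1\}^n$ and $C\subseteq\{\pm1\}^X$. For a family $(C_n)$, the parameter $n$ bounds both the instance length and the concept size. We set $\operatorname{sign}(0)=1$.

In round $t$ a learner sees $x_t\in X$, predicts $q_t\in[-1,1]$, and then sees $y_t\in\{\pm1\}$. Its *loss* is $(1-q_ty_t)/2$, the probability that a random sign with mean $q_t$ is wrong. We write $OPT$ for the least number of mistakes made by a concept in $C$. *Regret* is total loss minus $OPT$. For sequences of length $T$, let

$$
\langle a,b\rangle=\frac1T\sum_{t=1}^T a_tb_t,\qquad c(x)=(c(x_t))_{t\le T}.
$$

The regret then equals $\frac T2\max_{c\in C}\langle c(x)-q,\,y\rangle$.

A learner of *size* $S$ is a Boolean circuit of size $S$ that is applied in each round to make the prediction and update a state. Polynomial size corresponds to polynomial time per round, polynomial memory, and polynomial advice. Learners may be randomized. For a deterministic learner, a guarantee on every sequence also holds against adaptive adversaries.

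A learner with predictions in $\{\pm1\}$ has *mistake bound* $M$ if it makes at most $M$ expected mistakes on every fixed sequence labeled by a concept in the class. We run such learners for only polynomially many rounds, so they may store their entire history. The reduction needs only the following property.

**Definition 3.1 (Base Learner).** Let $\alpha\in(0,1]$ and $T\in\mathbb N$, and let $k\ge 8\alpha^{-2}\ln(8T)$ be odd. An *$(\alpha,T,k)$-base learner* for $C$ is a $\{\pm1\}$-valued learner that makes at most $T/8$ expected mistakes on every length-$T$ sequence labeled by a function in $\mathrm{Maj}_k(C)$.

Given a base learner of size $S$, we call a learner *small* if its size is bounded by a universal polynomial in $S,T,k$, and the length of an example.

Suppose $\mathrm{Maj}_k(C_n)$ has learners whose size and mistake bound are at most $(nk)^a$, for a constant $a$ and $n\geq 2$. Taking $T=8(nk)^a$ and a suitable $k=O_a(\alpha^{-2}\log(n/\alpha))$ gives a base learner. In this case "small" means size $\mathrm{poly}(n,1/\alpha)$.

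## 4 The Core Reduction: Binary Labels

Fix an $(\alpha,T,k)$-base learner $\mathcal A$ for $C$. We first analyze Algorithm 1. Note that the maximizing concept in the next lemma may depend on the sequence.

**Lemma 4.1 (Core Lemma: Realizable Learning Gives an Edge).** *Let $\nu$ be a distribution over labeled sequences of length $T$ with $\mathbb E_\nu\max_{c\in C}\langle c(x),y\rangle\ge\alpha$. Then some small deterministic learner has predictions $g_t\in\{-1,0,1\}$ satisfying*

$$
\mathbb E_\nu\langle g,y\rangle\ge\frac1{2k}.
$$

*Proof.* Generate a *row* as follows. Draw a sequence from $\nu$, and let $c$ maximize $\langle c(x),y\rangle$. Extend the sequence to all integer times, using a fixed instance and independent uniform labels as padding. Draw $u$ uniformly from $\{-T,\dots,T-1\}$, and keep the examples at times $u+1,\dots,u+T$.

Take $k$ independent rows, with concepts $c_i$, offsets $u_i$, and entries $(x_{ij},y_{ij})$ for $j\in[T]$. For fixed $j$, the time $u_i+j$ equals each $t\in[T]$ with probability $1/(2T)$. Padding labels have zero correlation with $c_i$. Therefore

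$$
\mathbb E[c_i(x_{ij})\,y_{ij}]\ge\alpha/2\qquad\text{for every }i,j. \tag{1}
$$

Draw independent uniform signs $b_1,\dots,b_T$. For $v\in\{\pm1\}^k$, define the instance

$$
Z_j(v)=(x_{1j},b_jv_1,\dots,x_{kj},b_jv_k).
$$

In round $j$, give $\mathcal A$ the instance $Z_j(y_{1j},\dots,y_{kj})$ and then the label $b_j$. Call its prediction $\hat b_j$.

The function in $\mathrm{Maj}_k(C)$ defined by $c_1,\dots,c_k$ labels this instance by $b_j\operatorname{sign}(\sum_i c_i(x_{ij})y_{ij})$. By (1) and Hoeffding's inequality, the sum is nonpositive with probability at most $e^{-k\alpha^2/8}\le1/(8T)$. Hence the whole sequence shown to $\mathcal A$ is realizable with probability at least $7/8$. It follows that

$$
\sum_{j=1}^T\mathbb E[b_j\hat b_j]\ \ge\ \frac78\Big(T-2\cdot\frac T8\Big)-\frac T8\ \ge\ \frac T2. \tag{2}
$$

We now divide this advantage among the rows. Let $G_j(v)$ be $b_j$ times the prediction that $\mathcal A$ would make on $Z_j(v)$ after the actual first $j-1$ rounds, using the same coins. Draw independent uniform signs $w_{ij}$, and set

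$$
h_{ij}=\mathbb E\,G_j(y_{1j},\dots,y_{ij},w_{i+1,j},\dots,w_{kj}),\qquad 0\le i\le k.
$$

Then $h_{kj}=\mathbb E[b_j\hat b_j]$. Also $h_{0j}=0$, since the signs $b_jw_{ij}$ are uniform and independent of $b_j$, so that $\mathcal A$ receives no information about $b_j$. Define

$$
g_{ij}=w_{ij}\,G_j(y_{1j},\dots,y_{i-1,j},w_{ij},\dots,w_{kj}).
$$

Every function $\phi$ on $\{\pm1\}$ satisfies $\phi(y)-\mathbb E_w\phi(w)=y\,\mathbb E_w[w\phi(w)]$. Thus $h_{ij}-h_{i-1,j}=\mathbb E[g_{ij}y_{ij}]$. Summing and using (2) gives

$$
\frac1k\sum_{i=1}^k\sum_{j=1}^T\mathbb E[g_{ij}y_{ij}]\ \ge\ \frac T{2k}. \tag{3}
$$

The value $g_{ij}$ depends on row $i$ only through $x_{i1},\dots,x_{ij}$ and $y_{i1},\dots,y_{i,j-1}$. It is therefore a legal online prediction of $y_{ij}$. In particular, padding entries contribute zero to (3).

Place the live sequence in a uniformly random row $i$. At time $t$, predict $g_{i,t-u_i}$ if $t-u_i\in[T]$, and predict $0$ otherwise. By (3), these predictions satisfy $\mathbb E\langle g,y\rangle\ge1/(2k)$.

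The row index, decoys, offsets, padding, signs, and coins are independent of the live sequence. By averaging, we can fix them so that the inequality still holds. The resulting learner stores these choices and calls $\mathcal A$ at most twice per round. Any initial padding is absorbed into its starting state, so it is small. $\square$

Next we boost the edge. The number of stages depends on $k$, but the horizon $T$ does not grow.

**Lemma 4.2 (Low Regret on Any Distribution).** *For every distribution $\mu$ over labeled sequences of length $T$, some small deterministic learner has predictions $f_t\in\{\pm1\}$ satisfying*

$$
\mathbb E_\mu\max_{c\in C}\langle c(x)-f,\,y\rangle\le3\alpha.
$$

*Proof.* We maintain a deterministic learner whose predictions $p_t\in[-1,1]$ are multiples of $1/k$. Start with $p=0$, and let $f_t=\operatorname{sign}(p_t)$. Since $(c(x_t)-f_t)p_t\le0$ for every $c$,

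$$
\langle c(x)-f,y\rangle\le\langle c(x),y-p\rangle+\langle-f,y-p\rangle. \tag{4}
$$

Suppose $f$ violates the conclusion. We claim that some deterministic learner $g$, with $|g_t|\le1$, satisfies

$$
\mathbb E_\mu\langle g,y-p\rangle\ge1/k. \tag{5}
$$

If $\mathbb E\langle-f,y-p\rangle>\alpha$, take $g=-f$ and use $\alpha\ge1/k$. Otherwise (4) gives $\mathbb E\max_c\langle c(x),y-p\rangle>2\alpha$.

In this second case, draw independent thresholds $\theta_t$ uniformly from $[-1,1]$. Set $y'_t=1$ if $\theta_t\le(y_t-p_t)/2$, and $y'_t=-1$ otherwise. Given the original sequence, $y'_t$ has mean $(y_t-p_t)/2$. By Jensen's inequality, $\mathbb E\max_c\langle c(x),y'\rangle\ge\alpha$.

Apply Lemma 4.1 to the law of $(x_t,y'_t)_{t\le T}$. The resulting prediction $g_t$ does not depend on $\theta_t$, so

$$
\mathbb E\langle g,y-p\rangle=2\,\mathbb E\langle g,y'\rangle\ge1/k.
$$

Fix the thresholds by averaging to obtain (5). Rounding them up to multiples of $1/(2k)$ changes no label.

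Now replace $p$ by $p+g/k$, clipped to $[-1,1]$. Clipping cannot increase the distance to $y$. Hence the potential $\mathbb E\langle y-p,y-p\rangle$ falls by at least $2/k^2-1/k^2=1/k^2$. It starts at $1$, so the process ends after at most $k^2$ stages.

Each stage adds at most one learner from Lemma 4.1. In each round we compute the successive values of $p_t$ once. After $y_t$ arrives, these values determine the labels $y'_t$ for all stages. The sizes of the stages therefore add, and the final learner is small. $\square$

It remains to remove the distribution.

**Theorem 4.3 (Realizable $\to$ Agnostic).** *If $C$ has an $(\alpha,T,k)$-base learner, then a small deterministic learner has regret at most $2\alpha T$ on every sequence of length $T$.*

*Proof.* Consider the finite zero-sum game in which one player chooses a $\{\pm1\}$-valued deterministic learner $f$ within the size bound of Lemma 4.2, and the other chooses a sequence $\sigma$. The payoff is

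$$
R(f,\sigma)=\max_{c\in C}\langle c(x),y\rangle-\langle f,y\rangle\in[-2,2].
$$

By Lemma 4.2 and the minimax theorem, some distribution over learners has expected payoff at most $3\alpha$ for every $\sigma$.

Draw $N=kT(n+1)$ learners from this distribution. For fixed $\sigma$, their average payoff exceeds $4\alpha$ with probability at most $e^{-N\alpha^2/8}\le e^{-T(n+1)}$. There are only $2^{T(n+1)}$ sequences, so some choice of the $N$ learners works for all of them.

Let $q_t$ be the average of their predictions. Since $R$ is affine in the predictions, $R(q,\sigma)\le4\alpha$ for every $\sigma$. The regret is $T/2$ times this quantity. $\square$

If concepts can be evaluated efficiently, suitable advice can be found by exhaustive search in polynomial space.

To see the quantitative strength of the theorem, suppose $\mathrm{Maj}_k(C)$ has mistake bound $km$ for every odd $k$. Given $T\ge8m$, take the largest odd $k\le T/(8m)$ and set $\alpha=\sqrt{8\ln(8T)/k}$. The regret is then $O(\sqrt{mT\log T})$; this bound is trivial if $\alpha>1$. We thus recover the rate of the exponential-time reduction.

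We can now prove the full equivalence.

**Theorem 4.4 (Computational Equivalence).** *For any family $(C_n)$, the following are equivalent.*

1. *For every odd $k$, $\mathrm{Maj}_k(C_n)$ has a learner with size and mistake bound $\mathrm{poly}(n,k)$.*
2. *For every $\varepsilon\in(0,1)$, $C_n$ has a learner of size $\mathrm{poly}(n,1/\varepsilon)$ with expected regret at most $\varepsilon T$ on every sequence of some length $T=\mathrm{poly}(n,1/\varepsilon)$.*
3. *For every $\varepsilon\in(0,1)$, $C_n$ has a deterministic learner of size $\mathrm{poly}(n,1/\varepsilon)$ whose loss on every interval of every sequence is at most*
$$
(1+\varepsilon)\,OPT+\mathrm{poly}(n,1/\varepsilon),
$$
*where $OPT$ is computed on that interval.*

*Proof.* $(1\Rightarrow3)$. Set $\delta=\varepsilon/4$ and $\alpha=\delta^2/2$. Theorem 4.3 gives an inner learner with regret $\delta^2T$ on blocks of $T=\mathrm{poly}(n,1/\varepsilon)$ examples. Restart it after each block.

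When the inner learner predicts $q_t$, output $\operatorname{sign}(q_t)$ if $|q_t|>1-2\delta$, and output $q_t$ otherwise. Let $\ell_t=(1-q_ty_t)/2$. If $\ell_t<\delta$, our loss is zero, and we discard the round without updating the inner learner. In every other round we update it, and our loss is at most $\ell_t/(1-\delta)$.

Suppose an interval contains $N$ retained rounds, with total inner loss $L\ge\delta N$. These rounds form complete blocks and at most two partial blocks. Hence

$$
L\le OPT+\delta^2N+2T\le OPT+\delta L+2T.
$$

Our loss is therefore at most $(OPT+2T)/(1-\delta)^2\le(1+\varepsilon)OPT+4T$.

$(3\Rightarrow2)$. Use accuracy $\varepsilon/2$, note that $OPT\le T$, and take $T$ large enough to absorb the additive term.

$(2\Rightarrow1)$. Set $\varepsilon=1/(5k)$. As in Theorem 4.3, average the given learner over $O(Tn/\varepsilon^2)$ fixed settings of its coins. This gives a deterministic learner with regret at most $2\varepsilon T$ on every sequence of length $T$.

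Run $k$ copies. On $(x_1,z_1,\dots,x_k,z_k)$, let $q_i$ be the prediction of copy $i$ on $x_i$, and predict $\operatorname{sign}(\sum_iz_iq_i)$. Update only after a mistake. If the correct label was $b$, give copy $i$ the example $(x_i,bz_i)$.

Let $c_1,\dots,c_k$ define the target. On each mistake, $\sum_ibz_ic_i(x_i)\ge1$ and $\sum_ibz_iq_i\le0$. After $T$ mistakes, the regrets of the copies would therefore sum to at least $T/2$. They sum to at most $2k\varepsilon T<T/2$, so fewer than $T$ mistakes occur. $\square$

We call a family *efficiently agnostically learnable* if it satisfies conditions 2 and 3.

**Corollary 4.5.**

1. *Circuits, formulas, and deterministic finite automata are each efficiently agnostically learnable if and only if they have learners of polynomial size and mistake bound.*
2. *Let $C_n$ be the conjunctions, the halfspaces, or the parities and their negations, including both constants. Then $(C_n)$ is efficiently agnostically learnable if and only if its weight-$W$ thresholds have learners of size and mistake bound $\mathrm{poly}(n,W)$.*

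Here a weight-$W$ threshold is a function $\operatorname{sign}(\sum_ia_ic_i(x))$ with $c_i\in C_n$, integer weights satisfying $\sum_i|a_i|\le W$, and a sum that never vanishes.

*Proof.* For the first part, a function in $\mathrm{Maj}_k(C_n)$ has a representation of the same kind and of size $\mathrm{poly}(n,k)$. For formulas, this uses the fact that majority has polynomial-size formulas. An automaton reads the $k$ inputs in order while storing its position and the running sum. Now apply Theorem 4.4, using $k=1$ for the converse.

For the second part, $z\,c(x)$ is a signed parity when $c$ is. For conjunctions and halfspaces, let $c^{\pm}(x,z)$ be the $\{\pm1\}$-valued AND of $c(x)$ and $[z=\pm1]$. These functions belong to the same class, and $z\,c(x)=c^+-c^--z$. Thus $\mathrm{Maj}_k(C_n)$ consists of thresholds of weight at most $3k$.

Conversely, a weight-$W$ threshold embeds in $\mathrm{Maj}_{4W+1}(C_n)$. Put $x$ in every slot, with $2W+1$ positive signs and $2W$ negative signs. Assign $c_i$ to $2|a_i|$ slots of the appropriate sign. Fill the remaining slots with canceling pairs of constants and one constant $1$. The vote is $2\sum_ia_ic_i(x)+1$, which has the required sign. $\square$

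## 5 Four Modifications

### 5.1 Hashing: Exponentially Many Labels

Let $\Pi$ be a class of functions from $X$ to $Y=\{0,1\}^d$, under classification loss. Write $\chi_a(w)=(-1)^{a\cdot w}$, and define the binary class

$$
\Pi^\oplus=\{(x,w)\mapsto\chi_{\pi(x)}(w):\pi\in\Pi\}.
$$

If $\Pi$ consists of small circuits, so does $\Pi^\oplus$.

We use the Goldreich–Levin algorithm in the following form [GL89, KM93]. Given query access to $g:\{0,1\}^d\to[-1,1]$, it runs in time $\mathrm{poly}(d,1/\gamma,\log(1/\delta))$. With probability $1-\delta$, it returns a vector $u\in[-1,1]^Y$ with $O(\gamma^{-2})$ nonzero entries and $\|u-\hat g\|_\infty\le\gamma$, where $\hat g(a)=\mathbb E_w[g(w)\chi_a(w)]$. Combining it with projected gradient steps follows Gopalan, Kalai, and Klivans [GKK08].

**Theorem 5.1 (Realizable $\to$ Agnostic, Multiclass).** *If $\Pi^\oplus$ has an $(\alpha,T,k)$-base learner, then a small learner for $\Pi$ has regret at most $4\alpha T$ on every sequence of length $T$. Each prediction is a deterministically computed distribution over a short list of labels.*

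*Proof.* We adapt Lemma 4.2 for a fixed distribution $\mu$. Let $r_t\in\mathbb R^Y$ be the indicator vector of the true label. Maintain sparse forecasts $p_t$ in $\Delta=\{p\ge0:\|p\|_1\le1\}$, starting from zero. Let $f_t$ be a label maximizing $p_t$. For vector sequences, $\langle\cdot,\cdot\rangle$ denotes the time average of the dot product.

For every $\pi$,

$$
r_t(\pi(x_t))-r_t(f_t)\le(r_t-p_t)(\pi(x_t))-(r_t-p_t)(f_t). \tag{6}
$$

Suppose the expected regret exceeds $3\alpha T$. We find online predictions $u_t\in[-1,1]^Y$, each with at most $B=O(k^2)$ nonzero entries, such that

$$
\mathbb E\langle u,r-p\rangle\ge\frac1{2k}. \tag{7}
$$

If minus the indicator vector of $f_t$ satisfies (7), use it. Otherwise (6) gives

$$
\mathbb E\max_\pi\frac1T\sum_t(r_t-p_t)(\pi(x_t))>2\alpha.
$$

Draw independent uniform $w_t\in\{0,1\}^d$. Using random thresholds as before, generate a sign $y'_t$ with mean

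$$
\rho_t(w_t)=\frac12\sum_{a\in Y}\chi_a(w_t)\,(r_t-p_t)(a)\in[-1,1].
$$

By orthogonality, $\mathbb E_w[\chi_a(w)\rho_t(w)]=(r_t-p_t)(a)/2$. Lemma 4.1 therefore applies to $\Pi^\oplus$ and the sequence $((x_t,w_t),y'_t)_{t\le T}$.

View the resulting prediction $g_t$ as a function of $w_t$, with the past and $x_t$ fixed. Since $\mathbb E_w[g_t(w)\rho_t(w)]=\hat g_t\cdot(r_t-p_t)/2$, we have $\mathbb E\langle\hat g,r-p\rangle\ge1/k$. Fix the $w_t$ and the thresholds by averaging.

Compute $u_t$ from $g_t$ by Goldreich–Levin with $\gamma=1/(4k)$. Make its failure probability small enough for a union bound over all histories, and fix its coins. Because $\|r_t-p_t\|_1\le2$, inequality (7) follows.

Replace $p_t$ by the Euclidean projection of $p_t+u_t/(2kB)$ onto $\Delta$. Since $r_t\in\Delta$ and $\|u_t\|_2^2\le B$, the potential $\mathbb E\langle r-p,r-p\rangle$ falls by at least $1/(4k^2B)$. There are thus at most $4k^2B$ stages.

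The projection of a vector $v$ has the form $\max(v-\lambda,0)$ with $\lambda\ge0$, so it creates no new nonzero entries. Computing $\lambda$ takes sorting and division by an integer no larger than the support size. Supports and bit lengths therefore stay polynomial, and the fixed thresholds need only polynomial precision.

This gives a small learner with expected regret at most $3\alpha T$ under $\mu$. The minimax and sampling argument of Theorem 4.3 adds at most $\alpha T$. $\square$

### 5.2 Subsampling: General Rewards and Bandit Feedback

In an adversarial contextual bandit, round $t$ has a context $x_t$ and rewards $r_t\in[0,1]^K$. The learner sees $x_t$, chooses an action, and observes only that action's reward. Uniform exploration, as in [LZ07], reduces this problem to Theorem 5.1.

**Corollary 5.2 (Realizable $\to$ Bandit).** *Let $\Pi_n$ be a class of policies with $K$ actions, encoded in $\lceil\log_2K\rceil$ bits. Suppose $(\Pi_n^\oplus)$ satisfies condition 1 of Theorem 4.4. Then a learner of size $\mathrm{poly}(n,K,1/\varepsilon)$ has expected regret at most $2\varepsilon T+\mathrm{poly}(n,K,1/\varepsilon)$ to each $\pi\in\Pi_n$, for every $T$.*

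*Proof.* Restarting the learner of Theorem 5.1 gives regret at most $(\varepsilon/K)N+T_0$ on any $N$ examples, where $T_0=\mathrm{poly}(n,K,1/\varepsilon)$. Let $q_t$ be its prediction on $x_t$. Move any mass on invalid actions to a fixed valid action, which can only help.

With probability $1-\varepsilon$, play according to $q_t$. Otherwise play a uniform action $a_t$, and with probability $r_t(a_t)$ train the learner on $(x_t,a_t)$.

Each label $a$ is supplied in round $t$ with probability $\varepsilon r_t(a)/K$. The expected number of training examples is at most $\varepsilon T$. Hence

$$
\frac\varepsilon K\,\mathbb E\sum_t\big(r_t(\pi(x_t))-q_t\cdot r_t\big)\le\frac\varepsilon K\,\varepsilon T+T_0.
$$

Multiply by $K/\varepsilon$ and add $\varepsilon T$ for the exploration rounds. $\square$

### 5.3 Testing the Forecast: Multicalibration

Multicalibration [HKRR18] asks that forecast errors be uncorrelated with tests that may inspect the forecast itself. Garg, Jung, Reingold, and Roth [GJRR24] obtain it online from a no-regret learner. Our argument obtains it directly from a realizable one.

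Let $F$ be a class of $\{\pm1\}$-valued tests $c(x,p)$, where $p\in[-1,1]$ is a multiple of $1/k$.

**Theorem 5.3 (Realizable $\to$ Multicalibrated).** *If $F$ has an $(\alpha,T,k)$-base learner, then a small randomized forecaster satisfies, on every fixed sequence of length $T$,*

$$
\mathbb E\max_{c\in F}\frac1T\sum_tc(x_t,p_t)(y_t-p_t)\le3\alpha.
$$

*Proof.* Fix a distribution over sequences. While the displayed quantity exceeds $2\alpha$ under this distribution, perform the update from the second case of Lemma 4.2, using $(x_t,p_t)$ as the instance. This is legal because the current stage's forecast is available before the next stage predicts. The same potential bounds the number of stages by $k^2$.

Apply the minimax and sampling argument of Theorem 4.3, with the maximum over tests as the payoff. Sampling adds at most $\alpha$. The forecaster chooses one of the sampled learners uniformly at the start and follows it. $\square$

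### 5.4 Sampling the Decoys: Stochastic Sources

The concepts $c_i$ in Lemma 4.1 appear only in the analysis. We can therefore use observed sequences as decoys without knowing their best concepts.

**Proposition 5.4 (Samples Replace Advice).** *There is a polynomial-time algorithm that receives an $(\alpha,T,k)$-base learner and $\mathrm{poly}(k,\log(1/\delta))$ independent sequences from an arbitrary distribution $\mu$. With probability $1-\delta$, it outputs a learner with expected regret at most $3\alpha T/2$ on a fresh sequence from $\mu$.*

*Proof.* Follow Lemma 4.2, sampling the choices that were fixed by averaging. Each candidate $g$ uses $k-1$ draws from $\mu$, relabeled using the current $p$. Call $\mathbb E_\mu\langle g,y-p\rangle$ its edge. In the second case of that lemma, the edge has mean at least $1/k$ and never exceeds $2$. It is therefore at least $1/(2k)$ with probability at least $1/(4k)$.

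At each stage, draw $O(k\log(k/\delta))$ candidates and add $-f$. Estimate their edges to within $1/(8k)$ on fresh sequences. If some estimate is at least $3/(8k)$, update $p$ with that candidate and step size $1/(4k)$. Otherwise return $f$.

When the estimates are accurate, each update lowers the potential by at least $1/(16k^2)$, so there are at most $16k^2$ updates. By a union bound, with probability $1-\delta$ all estimates are accurate and a candidate with edge at least $1/(2k)$ is present whenever $f$ violates the conclusion of Lemma 4.2. In that event the returned learner has the stated regret. $\square$

## 6 The Necessity of Advice

One might hope to use earlier parts of the live sequence as decoys. This fails because a later instance can reveal earlier noisy labels to the realizable learner. That learner can then meet its mistake bound while disclosing nothing about the next label. We turn this observation into a lower bound for all black-box reductions without advice.

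Such a reduction may query an evaluation oracle $(\kappa,x)\mapsto c_\kappa(x)$. It may also query $\mathcal A$ on any odd $k$, any labeled history, and any next instance. Its code does not depend on the class or on $\mathcal A$. Theorem 4.3 applies with these oracles, using advice that does depend on them.

**Theorem 6.1 (Lower Bound Without Advice).** *For every $n$, there is a joint distribution over a class $C=\{c_\kappa:\kappa\in\{0,1\}^n\}$ on $2n$-bit instances, a deterministic rule $\mathcal A$, and a labeled sequence of length $2^n$, such that:*

1. *For every odd $k$, $\mathcal A$ learns $\mathrm{Maj}_k(C)$ with mistake bound $4k+3n$.*
2. *For every $T\le2^n$, every randomized black-box reduction whose queries have total length at most $2^n/40$ has expected regret at least $T/5$ on the first $T$ examples.*

*Proof.* For $t\in[2^n]$, draw an independent uniform token $s_t\in\{0,1\}^n$ and label $y_t\in\{\pm1\}$. The sequence consists of the instances $x_t=(t,s_t)$ with labels $y_t$. Call these instances *valid*.

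Independently for each $t$, set $v^*_t=y_t$ with probability $3/4$, and $v^*_t=-y_t$ otherwise. Let $c^*(x_t)=v^*_t$, and let $c^*=1$ on invalid instances. Choose a uniform key $\kappa^*$. Set $c_{\kappa^*}=c^*$, and let every other $c_\kappa$ be the constant $1$. Then $\mathbb E[OPT]\le T/4$.

*The realizable learner.* A function in $\mathrm{Maj}_k(C)$ is determined by the set $J\subseteq[k]$ of slots that use $c^*$. More generally, each pair $(J,v)$ defines a function, with $v$ in place of $v^*$. Let $P$ be the distribution on such pairs in which $J$ is uniform and, independently, $v$ has the law of $v^*$ given $y$.

Consider a history submitted to the learner. Let $V_j$ be the set of pairs consistent with its first $j$ labels. Let $\tau_j$ be the largest index of a valid instance appearing in its first $j$ rounds, or $0$ if there is none. Let $P_j$ be $P$ with the coordinates $v_t$ for $t\ge\tau_j$ made uniform.

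Define an auxiliary rule $\mathcal B$. In round $j$, it predicts the label with greater $P_j$-mass inside $V_{j-1}$, breaking ties in favor of $1$. This prediction uses $y_t$ only for $t<\tau_j$.

Set $m=3(k+n)$. The rule $\mathcal A$ follows $\mathcal B$ unless the history is realizable and $\mathcal B$ has made at least $m$ mistakes on it. In that case $\mathcal A$ runs Halving on the consistent functions in $\mathrm{Maj}_k(C)$. There are at most $2^k$ of these, so the mistake bound is $m+k=4k+3n$.

*Halving is hard to trigger.* Suppose $\mathcal B$ errs in round $j$. Then $P_j(V_j)\le P_j(V_{j-1}\setminus V_j)$. Both sets depend only on $J$ and $v_1,\dots,v_{\tau_j}$. On these coordinates, the density of $P$ with respect to $P_j$ lies in $[1/2,3/2]$. Hence

$$
P(V_j)\le3\,P(V_{j-1}\setminus V_j),\qquad\text{so}\qquad P(V_j)\le\tfrac34P(V_{j-1}).
$$

Fix the tokens, the labels $y$, and a history on which $\mathcal B$ makes at least $m$ mistakes. A union bound over $J$ gives

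$$
\Pr_{v^*}[\text{the history is realizable}]\le2^k(3/4)^m\le2^{-n}. \tag{8}
$$

*Simulating the oracles.* Let $Q\le2^n/40$ bound the total query length. First replace $\mathcal A$ by $\mathcal B$, and answer every evaluation query by $1$. The queries in this run depend only on the tokens, the labels $y$, and the reduction's coins. The run agrees with the real one until a query uses $\kappa^*$ or triggers Halving. By (8), this happens with probability at most $Q2^{-n}$.

Next, during round $t$ of the live sequence, make $\mathcal B$ treat every instance with index greater than $t$ as invalid. In this second run, the queries are independent of all unrevealed tokens. The two simulations agree until a query guesses such a token, which has probability at most $Q2^{-n}$.

In the second simulation, everything the reduction sees before predicting $y_t$ is determined by its coins, $s_1,\dots,s_t$, and $y_1,\dots,y_{t-1}$. Its expected loss is exactly $T/2$. Its expected regret in the real run is therefore at least

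$$
\frac T2-2Q2^{-n}T-\frac T4\ \ge\ \frac T5.\qquad\square
$$

Theorem 6.1 concerns learners for majorities. A realizable learner for *all* circuits can also be applied to concepts that contain its own code. Whether this removes the need for advice in the circuit case of Corollary 4.5 remains open.
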